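# Hierarchical tensor approximation in the uniform norm for isotropic and anisotropic Sobolev smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranks which the hierarchical tensor format needs to approximate Sobolev functions on $\Omega^d$ in the uniform norm, where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $d=2^m\ge4$. We replace the usual truncation by a step which retains a dominant subspace and compresses its complement by a Gaussian matrix, and we prove a pointwise error estimate for the resulting decomposition. For $H^p_{\rm mix}(\Omega^d)$ with $p>n/2$ and fixed $d$, rank $r$ gives the optimal order $r^{-2p/n}(\log r)^{(d-2)p/n}$ in every $L^q$ with $2\le q<\infty$. The same bound holds in $L^\infty$ with one extra factor $\sqrt{\log r}$. Thus, uniform accuracy costs essentially no more than accuracy in $L^2$. For $H^p(\Omega^d)$ with $p>nd/2$, we determine the exact order of all ranks required for uniform accuracy. They exceed the $L^2$-ranks on every level of the tree but the first.

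## 1. Introduction

Low-rank tensor formats are a standard means of storing functions of many variables. Their approximation theory is mostly formulated in $L^2$, where the singular value decomposition is available. Whoever evaluates a compressed function at a point, however, needs a bound in the uniform norm. In this article, we ask how large the ranks of the *hierarchical tensor format* must be to provide such a bound for functions from the isotropic space $H^p(\Omega^d)$ and the anisotropic space $H^p_{\rm mix}(\Omega^d)$.

The situation in $L^2$ is well understood. Following Grasedyck [9], Gajendran, Harbrecht and von Rickenbach [8, Theorem 4.3] bound the squared error of the truncated hierarchical decomposition by the sum of the squared truncation errors in the vertices. Accuracy $\varepsilon$ is then achieved with rank $\varepsilon^{-na/p}$ in a vertex with $a$ variables if $f\in H^p(\Omega^d)$, and with essentially $\varepsilon^{-n/(2p)}$ in all vertices if $f\in H^p_{\rm mix}(\Omega^d)$. (The latter exponent is printed as $-2n/p$ in [8]. We compare with the smaller rank which follows from estimate (2.9) there.) Here, *essentially* means up to powers of $|\log\varepsilon|$. Related results are due to Schneider and Uschmajew [19] for periodic functions, to Griebel, Harbrecht and Schneider [10] for tensor trains, and to Bachmayr, Nouy and Schneider [2] for general trees.

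Much less is known in stronger norms, since the argument of [8, 9] rests on orthogonality. For two scalar variables and $p>1$, Temlyakov [20] showed that the anisotropic rate $r^{-2p}$ persists in $L^q$ for $2\le q\le\infty$. Bazarkhanov and Temlyakov [3] treat the canonical format in $L^q$ for finite $q$, which for $n=1$ leads to ranks of essential order $\varepsilon^{-(d-1)/(dp)}$. Hackbusch [12] converts $L^2$-bounds for tensor truncations into $L^\infty$-bounds by interpolation inequalities, at the price of a lower rate. Uniform approximation from a hyperbolic cross, see [6, 7], gives ranks of essential order $\varepsilon^{-n/(2p-n)}$. Finally, Budzinskiy [5] approximates discrete tensors entrywise by tensor trains of rank $r$ with an error of order $r^{-1/2}$, up to a logarithm and relative to a factorization quasinorm.

Our main result, Theorem 4.2, is a pointwise counterpart of [8, Theorem 4.3] for a randomized decomposition. For discrete tensors, it gives an entrywise error of order $r^{-1}$, up to a logarithm and relative to the Frobenius norm. For fixed $d=2^m\ge 4$, it leads to the following ranks in a vertex with $a$ variables.

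| Space | Norm | Sufficient rank | Sharpness |
|---|---|---|---|
| $H^p$, $p>nd/2$ | $L^\infty$ | $\varepsilon^{-na/(p-n(d/2-a))}$ | exact order |
| $H^p_{\rm mix}$, $p>n/2$ | $L^q$, $2\le q<\infty$ | $\varepsilon^{-n/(2p)}\lvert\log\varepsilon\rvert^{(d-2)/2}$ | exact order |
| $H^p_{\rm mix}$, $p>n/2$ | $L^\infty$ | $\varepsilon^{-n/(2p)}\lvert\log\varepsilon\rvert^{(d-2)/2+n/(4p)}$ | up to $\lvert\log\varepsilon\rvert^{n/(4p)}$ |

The conditions on $p$ are exactly those under which all functions of the space are bounded. In the anisotropic case, the storage is cubic in the rank, including the functions in the leaves. The truncated decomposition of [8] cannot reach this uniform rate, see Remark 5.5. We also show for $p>n/2$ that the anisotropic cost is polynomial in $d$ and $1/\varepsilon$ if the uniform error is measured relative to the worst-case error of the zero approximation.

Several ingredients of our approach are known. Random subspaces in uniform approximation go back to Kashin [14], and the Gaussian method which we use is due to Mathé [17]. Removing dominant singular directions before randomizing is the principle of the Hutch++ trace estimator [18]. Sketching recursively along a tree appears in [1]. Our contribution is to interlace these operations so that the gain from deflation and the smoothness on *both* sides of every vertex survive all other compressions. To remove the logarithm in the isotropic case, we adapt the iterated truncation of Lyubarskii and Vershynin [16].

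The article is organized as follows. Section 2 provides notation and auxiliary estimates. The decomposition is constructed in Section 3 and analyzed in Section 4. Upper and lower bounds for the ranks are derived in Section 5. Section 6 contains concluding remarks, and a technical lemma is proven in Appendix A.

We write $C\lesssim D$ if $C\le cD$ with a constant $c$ which may depend on $\Omega$, $p$, $d$ and the exponent of the $L^q$-space, but not on the function, the ranks or the accuracy. The symbols $\gtrsim$ and $\sim$ are used accordingly. The constants in Section 4 and Subsection 5.3 do not depend on $d$.

## 2. Preliminaries

### 2.1. Notation

All functions and spaces are real. We identify each vertex of the balanced binary tree with the set $t\subset\{1,\dots,d\}$ of its variables, so that $|t|=2^{m-\ell}$ on level $\ell$. The complement of $t$ is $\bar t$, and $\mathcal T$ is the set of the $2d-2$ vertices other than the root. Sections 3 and 4 apply verbatim to any binary tree with at least two leaves.

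We write $\operatorname{rank}_t g\le r$ if
$$g(\boldsymbol x)=\sum_{\alpha=1}^r v_\alpha(\boldsymbol x_t)\,w_\alpha(\boldsymbol x_{\bar t})$$
for all $\boldsymbol x$, with bounded measurable $v_\alpha,w_\alpha$. The $L^\infty$-norm is the supremum over all points. Discrete tensors are functions on finite product sets, with Frobenius norm $\|\cdot\|_2$ and maximum norm $\|\cdot\|_\infty$.

If $\operatorname{rank}_t g\le r_t$ for all $t\in\mathcal T$, then $g$ has a hierarchical representation [11, Chapter 11]. It consists of $r_t$ functions in each leaf $t$, a core tensor of size $r_tr_{t'}r_{t''}$ in each other vertex $t\in\mathcal T$ with children $t',t''$, and a matrix in the root.

### 2.2. Sobolev spaces

The spaces $H^p(\Omega)$ and $H^p(\Omega^d)$ consist of the restrictions of $H^p$-functions on the whole space. The anisotropic space is $H^p_{\rm mix}(\Omega^d)=\bigotimes_{i=1}^dH^p(\Omega)$ with the Hilbert cross norm. We abbreviate
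$$s:=p/n.$$

After scaling, we may assume $\overline\Omega\subset(0,1)^n$. Extension and multiplication by a cutoff function give bounded linear extensions from $H^p(\Omega)$ to $H^p(\mathbb T^n)$ and from $H^p(\Omega^d)$ to $H^p(\mathbb T^{nd})$, where $\mathbb T=\mathbb R/\mathbb Z$. The tensor power of the first one extends $H^p_{\rm mix}(\Omega^d)$. Upper bounds for fixed $d$ may therefore be proven on the torus.

### 2.3. Trigonometric polynomials

Let $V_j$ be the space of trigonometric polynomials on $\mathbb T^n$ of degree at most $2^j$ in each coordinate. Let $\Gamma_j$ be the equidistant grid with $N_j=2^{(j+2)n}$ points. We denote by $\mathcal V_j$ the tensor product de la Vallée Poussin kernel which reproduces $V_j$. For a tensor $A$ on $\Gamma_j^d$, we set
$$(\mathcal I_jA)(\boldsymbol x):=N_j^{-d}\sum_{\boldsymbol\xi\in\Gamma_j^d}A(\boldsymbol\xi)\prod_{i=1}^d\mathcal V_j(x_i-\xi_i).$$
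The univariate kernel is twice one Fejér kernel minus another. Moreover, the trapezoidal rule on $\Gamma_j$ is exact for coordinate degrees below $2^{j+2}$. Consequently,
$$\|\mathcal I_jA\|_{L^\infty}\le3^{nd}\|A\|_\infty,\qquad \operatorname{rank}_t\mathcal I_jA\le\operatorname{rank}_tA,\tag{2.1}$$
and every $v\in V_j^{\otimes d}$ satisfies
$$v=\mathcal I_j\big(v|_{\Gamma_j^d}\big),\qquad \big\|v|_{\Gamma_j^d}\big\|_2=N_j^{d/2}\|v\|_{L^2}.\tag{2.2}$$

### 2.4. Gaussian matrices

A *Gaussian matrix with $R$ rows* has independent $\mathcal N(0,1/R)$-distributed entries. We write $\|Z\|_{L^q(\mathbb P)}=(\mathbb E|Z|^q)^{1/q}$.

**Lemma 2.1.** *Let $X,Y$ be finite-dimensional Euclidean spaces and $G:X\to\mathbb R^R$ a Gaussian matrix.*

*(i) For $y,z\in X$, the variable $Z=\langle Gy,Gz\rangle-\langle y,z\rangle$ is centered and satisfies*
$$\mathbb EZ^2\le\frac2R\|y\|^2\|z\|^2,\qquad \|Z\|_{L^q(\mathbb P)}\le3\sqrt{\frac qR}\,\|y\|\|z\|\quad(2\le q\le R).$$

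*(ii) Let $P$ be an orthogonal projection on $X$ and $\Phi y:=(Py,G(I-P)y)$. For $w\in X\otimes Y$ and even $q\ge2$, we have*
$$\mathbb E\|(\Phi\otimes I)w\|^q\le e^{q^2/(4R)}\|w\|^q.$$

*Proof.* The variable $\|Gy\|^2$ is distributed like $\chi\|y\|^2$, where $R\chi$ is chi-squared with $R$ degrees of freedom. For unit vectors $y,z$, polarization shows that $Z$ is centered and that
$$\|Z\|_{L^q(\mathbb P)}\le\tfrac14\big(\|y+z\|^2+\|y-z\|^2\big)\|\chi-1\|_{L^q(\mathbb P)}=\|\chi-1\|_{L^q(\mathbb P)}.$$
For $q=2$, the right-hand side equals $\sqrt{2/R}$.

For $|\lambda|\le1/4$, we have $\mathbb Ee^{\lambda R(\chi-1)}=e^{-\lambda R}(1-2\lambda)^{-R/2}\le e^{2R\lambda^2}$. We combine this with $|x|^q\le(q/(e\lambda))^qe^{\lambda|x|}$ for $\lambda=\frac14\sqrt{q/R}$ and obtain
$$\|\chi-1\|_{L^q(\mathbb P)}\le2^{1/q}\,4e^{-7/8}\sqrt{q/R}\le3\sqrt{q/R}.$$
This proves (i).

For (ii), let $w_1,w_2,\dots$ be the columns of $((I-P)\otimes I)w$. Then
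$$\|(\Phi\otimes I)w\|^2=\|(P\otimes I)w\|^2+\sum_\alpha\|Gw_\alpha\|^2.$$
By Minkowski's inequality, the $L^{q/2}(\mathbb P)$-norm of this sum is at most $\|w\|^2\|\chi\|_{L^{q/2}(\mathbb P)}$. Finally, $\mathbb E\chi^{q/2}=\prod_{i=0}^{q/2-1}(1+2i/R)\le e^{q^2/(4R)}$. $\square$

## 3. Sketched hierarchical tensor decomposition

Let $H_1,\dots,H_d$ be finite-dimensional Euclidean spaces and let $u_i$ be a bounded measurable map with values in $H_i$. We consider functions of the form
$$f(\boldsymbol x)=\langle F,u(\boldsymbol x)\rangle,\qquad u(\boldsymbol x):=u_1(x_1)\otimes\dots\otimes u_d(x_d),\qquad F\in H_1\otimes\dots\otimes H_d.\tag{3.1}$$
For a set $t$ of variables, we put $H_t=\bigotimes_{i\in t}H_i$ and $u_t(\boldsymbol x)=\bigotimes_{i\in t}u_i(x_i)$.

For every $t\in\mathcal T$, we fix a number $R_t\in\mathbb N\cup\{\infty\}$ and subspaces $U_t\subset H_t$ and $\overline U_t\subset H_{\bar t}$ of dimension at most $R_t$. The quality of these subspaces is measured by
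$$\delta_t(\boldsymbol x):=\operatorname{dist}\big(u_t(\boldsymbol x),U_t\big)\,\operatorname{dist}\big(u_{\bar t}(\boldsymbol x),\overline U_t\big).\tag{3.2}$$

We visit the vertices of $\mathcal T$ in a fixed order in which children precede their parent. To each visited vertex $t$, we attach a linear map $\Psi_t$ defined on $H_t$. At any time, the maximal visited vertices and the unvisited leaves form a partition of $\{1,\dots,d\}$. Let $S$ be the tensor product of the maps $\Psi_t$ of the former and the identities on the latter. The *current approximation* is
$$\boldsymbol x\mapsto\langle SF,Su(\boldsymbol x)\rangle.\tag{3.3}$$
At the beginning, it equals $f$.

Let $t$ be the next vertex. Each member of the partition is contained in $t$ or disjoint from $t$. Hence,
$$S=S_t\otimes\overline S_t,\qquad S_t:H_t\to X_t,\qquad \overline S_t:H_{\bar t}\to Y_t.$$
Here, $S_t$ is the identity if $t$ is a leaf, and $S_t=\Psi_{t'}\otimes\Psi_{t''}$ if $t$ has the children $t',t''$. We regard $F_t:=SF\in X_t\otimes Y_t$ as a linear map from $Y_t$ to $X_t$, and $\|F_t\|$ denotes its Frobenius norm.

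If $R_t=\infty$, we set $\Phi_t:=I$. Otherwise, let $P_t$ be the orthogonal projection of $X_t$ onto
$$S_tU_t+F_t\overline S_t\overline U_t+\operatorname{span}\{\text{first }R_t\text{ left singular vectors of }F_t\}.\tag{3.4}$$
We embed this space isometrically into $\mathbb R^{3R_t}$, making all choices by a fixed measurable rule. We then draw a new independent Gaussian matrix $G_t$ with $R_t$ rows and set
$$\Phi_ty:=\big(P_ty,\;G_t(I-P_t)y\big)\in\mathbb R^{4R_t}.$$
In both cases, we define $\Psi_t:=\Phi_tS_t$.

After all vertices have been visited, we denote the function (3.3) by $f^{SHT}$ and call it the *sketched hierarchical tensor decomposition* of $f$. The vector-valued functions $\varphi_t:=\Psi_tu_t$ satisfy
$$\varphi_t=\Phi_tu_t\ \text{ in the leaves},\qquad \varphi_t=\Phi_t(\varphi_{t'}\otimes\varphi_{t''})\ \text{ otherwise}.$$
Thus, $f^{SHT}$ is given in the hierarchical format. Its core tensors are the matrices $\Phi_t$, its root matrix is $SF$, and
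$$\operatorname{rank}_tf^{SHT}\le4R_t\qquad\text{for all }t\in\mathcal T.\tag{3.5}$$

## 4. Error analysis

We first examine a single vertex with $R_t<\infty$. Let $\Delta_t(\boldsymbol x)$ be the change of the current approximation caused by visiting $t$. Let $w_t(\boldsymbol x)$ and $\overline w_t(\boldsymbol x)$ be the components of $u_t(\boldsymbol x)$ and $u_{\bar t}(\boldsymbol x)$ orthogonal to $U_t$ and $\overline U_t$, respectively.

**Lemma 4.1.** *Let $2\le q\le R_t$. Conditionally on all matrices drawn before $G_t$, the variable $\Delta_t(\boldsymbol x)$ is centered and its $L^q$-norm is at most*
$$\frac{3\sqrt q}{R_t}\,\|F_t\|\,\|S_tw_t(\boldsymbol x)\|\,\|\overline S_t\overline w_t(\boldsymbol x)\|.$$

*Proof.* Put $y=S_tu_t(\boldsymbol x)$ and $z=F_t\overline S_tu_{\bar t}(\boldsymbol x)$. The current approximation equals $\langle y,z\rangle$ before the step and $\langle\Phi_ty,\Phi_tz\rangle$ after it. With $y'=(I-P_t)y$ and $z'=(I-P_t)z$, we therefore have
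$$\Delta_t(\boldsymbol x)=\langle G_ty',G_tz'\rangle-\langle y',z'\rangle.$$
The first two summands in (3.4) imply
$$y'=(I-P_t)S_tw_t(\boldsymbol x),\qquad z'=(I-P_t)F_t\overline S_t\overline w_t(\boldsymbol x).$$
Due to the third summand, the operator norm of $(I-P_t)F_t$ is bounded by the $(R_t+1)$-st singular value of $F_t$, which is at most $R_t^{-1/2}\|F_t\|$. Hence,
$$\|y'\|\,\|z'\|\le R_t^{-1/2}\,\|F_t\|\,\|S_tw_t(\boldsymbol x)\|\,\|\overline S_t\overline w_t(\boldsymbol x)\|.$$
Since $G_t$ is independent of $y'$ and $z'$, the claim follows from Lemma 2.1(i). $\square$

The three norms in this bound are random, but the earlier steps enlarge their moments only by a constant factor. This yields the main estimate.

**Theorem 4.2.** *Let $f$ be given by (3.1), and let $q\ge2$ be an even integer with*
$$q\sum_{t\in\mathcal T}\frac1{R_t}\le1.\tag{4.1}$$
*Then, at every point $\boldsymbol x$, we have $\mathbb Ef^{SHT}(\boldsymbol x)=f(\boldsymbol x)$ and*
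$$\big\|f(\boldsymbol x)-f^{SHT}(\boldsymbol x)\big\|_{L^q(\mathbb P)}\le30\sqrt q\,\|F\|\sum_{t\in\mathcal T}\frac{\delta_t(\boldsymbol x)}{R_t}.$$

*Proof.* We have $f^{SHT}-f=\sum_t\Delta_t$, where vertices with $R_t=\infty$ do not contribute. Condition (4.1) implies $q\le R_t$, so Lemma 4.1 applies.

Each of $F_t$, $S_tw_t(\boldsymbol x)$ and $\overline S_t\overline w_t(\boldsymbol x)$ arises from a deterministic vector by successive application of maps $\Phi_\tau\otimes I$, where every vertex $\tau$ occurs at most once. The projection $P_\tau$ and the vector on which $\Phi_\tau\otimes I$ acts depend only on the matrices drawn before $G_\tau$. We may thus apply Lemma 2.1(ii) with the exponent $3q$ conditionally, one vertex after the other. It shows that the $L^{3q}(\mathbb P)$-norms of the three lengths exceed $\|F\|$, $\|w_t(\boldsymbol x)\|$ and $\|\overline w_t(\boldsymbol x)\|$, respectively, at most by the factor
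$$\exp\Big(\frac{3q}4\sum_{\tau\in\mathcal T}\frac1{R_\tau}\Big)\le e^{3/4}.$$
Lemma 4.1 and Hölder's inequality now give $\mathbb E\Delta_t(\boldsymbol x)=0$ and
$$\|\Delta_t(\boldsymbol x)\|_{L^q(\mathbb P)}\le3e^{9/4}\sqrt q\,\|F\|\,\frac{\delta_t(\boldsymbol x)}{R_t}.$$
We sum over $t$ and use $3e^{9/4}<30$. $\square$

**Corollary 4.3.** *Let $\Gamma$ be a finite set of points, and let the even integer $q\ge\max\{2,\log\#\Gamma\}$ satisfy (4.1). Then there is a realization of $f^{SHT}$ with*
$$\max_{\Gamma}\big|f-f^{SHT}\big|\le82\sqrt q\,\|F\|\sum_{t\in\mathcal T}\frac{\max_\Gamma\delta_t}{R_t}.$$

*Proof.* We bound the $q$-th power of the maximum by the sum of the $q$-th powers and take expectations. It remains to note that $(\#\Gamma)^{1/q}\le e$ and $30e<82$. $\square$

**Corollary 4.4.** *Let $E_1,\dots,E_d$ be subspaces of $\mathbb R^N$ and $A\in E_1\otimes\dots\otimes E_d$. Let the even integer $q\ge\max\{2,d\log N\}$ satisfy (4.1). Then there is $B\in E_1\otimes\dots\otimes E_d$ with $\operatorname{rank}_tB\le4R_t$ for all $t\in\mathcal T$ and*
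$$\|A-B\|_\infty\le82\sqrt q\,\|A\|_2\sum_{t\in\mathcal T}\frac1{R_t}.$$

*Proof.* Take $H_i=E_i$ and $F=A$, and let $u_i(\nu)$ be the orthogonal projection of the $\nu$-th unit vector onto $E_i$. With $U_t=\overline U_t=\{0\}$, we have $\delta_t\le1$. The values of $f^{SHT}$ are the entries of $B=S^*SA\in E_1\otimes\dots\otimes E_d$, and Corollary 4.3 applies. $\square$

## 5. Cost complexity

### 5.1. Ranks in the isotropic case

In this subsection, we assume $p>nd/2$ and set $\sigma:=s-d/2>0$.

**Theorem 5.1.** *(i) For $0<\varepsilon<1$ and $f\in H^p(\Omega^d)$, there is a function $g$ with*
$$\|f-g\|_{L^\infty(\Omega^d)}\le\varepsilon\|f\|_{H^p(\Omega^d)},\qquad \operatorname{rank}_tg\lesssim\varepsilon^{-|t|/(\sigma+|t|)}\quad\text{for all }t\in\mathcal T.$$

*(ii) For every $t\in\mathcal T$ and $r\in\mathbb N$, there is $0\ne f\in H^p(\Omega^d)$ such that all $g$ with $\operatorname{rank}_tg\le r$ satisfy*
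$$\|f-g\|_{L^\infty(\Omega^d)}\gtrsim r^{-(\sigma+|t|)/|t|}\|f\|_{H^p(\Omega^d)}.$$

*Proof of (i).* We may assume that $f$ is periodic with norm one and that $\varepsilon$ is small. It suffices to achieve an error $\lesssim\varepsilon$.

We split the Fourier series as $f=\sum_{j\ge0}f_j$ with $f_j\in V_j^{\otimes d}$ and $\|f_j\|_{L^2}\lesssim2^{-jp}$. By (2.2), the tensors $A_j=f_j|_{\Gamma_j^d}$ satisfy
$$f_j=\mathcal I_jA_j,\qquad\|A_j\|_\infty\le\|A_j\|_2\lesssim N_j^{-\sigma}.$$
Put $\Theta_a:=\varepsilon^{-1/(\sigma+a)}$ for $a\ge0$. In view of (2.1), omitting all $j$ with $N_j>\Theta_0$ causes an error $\lesssim\varepsilon$.

Let $\tau:=\sigma/(2\sigma+2)$. For $a\in\{1,2,4,\dots,d/2\}$ and $\Theta_a<N\le\Theta_0$, we define
$$r_a(N):=\Theta_a^a\,(\Theta_a/N)^\tau.$$
From $\Theta_a^a\ge\varepsilon^{-1/(\sigma+1)}$, $\varepsilon=\Theta_a^{-\sigma-a}$ and $\tau\le\sigma/2$, we infer
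$$r_a(N)\ge\varepsilon^{-1/(2\sigma+2)},\qquad\frac{N^{-\sigma}}{r_a(N)}\le\varepsilon\,(\Theta_a/N)^{\sigma/2}.\tag{5.1}$$

We shall construct tensors $B_j$ on $\Gamma_j^d$ with $\sum_j\|A_j-B_j\|_\infty\lesssim\varepsilon$ such that $\operatorname{rank}_tB_j\lesssim r_a(N_j)$ whenever $|t|=a$ and $N_j>\Theta_a$. The bound $\operatorname{rank}_tB_j\le N_j^a$ always holds. Therefore, $g=\sum_j\mathcal I_jB_j$ has the desired accuracy and
$$\operatorname{rank}_tg\lesssim\sum_{N_j\le\Theta_a}N_j^a+\sum_{\Theta_a<N_j\le\Theta_0}r_a(N_j)\lesssim\Theta_a^a,$$
as claimed.

Set $L:=|\log\varepsilon|$ and $\Lambda:=L^{1/\sigma}$. Below, Corollary 4.4 is used with $q\sim L$. This is admissible for small $\varepsilon$, since $\log N_j\lesssim L$ and the first estimate in (5.1) ensures (4.1).

*Case 1: $N_j$ lies in none of the intervals $(\Theta_a,\Lambda\Theta_a)$.* We apply Corollary 4.4 to $A_j$ with $R_t=\lceil r_{|t|}(N_j)\rceil$ if $N_j>\Theta_{|t|}$ and $R_t=\infty$ otherwise. By (5.1), the errors of all these $j$ add up to at most a multiple of
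$$\sqrt L\,\varepsilon\sum_a\sum_{N_j\ge\Lambda\Theta_a}(\Theta_a/N_j)^{\sigma/2}\lesssim\sqrt L\,\varepsilon\,\Lambda^{-\sigma/2}=\varepsilon.$$

*Case 2: $\Theta_a<N_j<\Lambda\Theta_a$ for some $a$.* The numbers $\Theta_a$ are distinct powers of $\varepsilon$. Hence, for small $\varepsilon$ and a fixed $c>0$, we have $N_j\le\Theta_b$ for all vertex sizes $b<a$ and $N_j\ge\varepsilon^{-c}\Theta_b$ for all vertex sizes $b>a$.

We group the indices of $A_j$ according to the $k=d/a$ vertices of size $a$. Then we apply Lemma A.1 with $D=N_j^a$, $R=\lceil r_a(N_j)\rceil$ and $\eta=\min\{1,\sigma/(4d)\}$. Note that $1\le D/R\le(N_j/\Theta_a)^{2a}$ and $2a\le d$. In view of (5.1), we obtain $\widetilde B_j\in E_1\otimes\dots\otimes E_k$ with $\dim E_i\le R$ and
$$\|A_j-\widetilde B_j\|_\infty\lesssim\varepsilon\,(\Theta_a/N_j)^{\sigma/4},\qquad\|\widetilde B_j\|_2\lesssim\Lambda^dN_j^{-\sigma}.$$
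These errors add up to $\lesssim\varepsilon$.

Next, we apply Corollary 4.4 to $\widetilde B_j$ on the tree whose leaves are the vertices of size $a$. We choose $R_t=\infty$ for $|t|=a$ and $R_t=\lceil r_{|t|}(N_j)\rceil$ for $|t|>a$. The result $B_j$ still lies in $E_1\otimes\dots\otimes E_k$, so it has all required ranks. By (5.1),
$$\|\widetilde B_j-B_j\|_\infty\lesssim\sqrt L\,\Lambda^d\,\varepsilon^{1+c\sigma/2}.$$
There are $\lesssim L$ such indices $j$, so these errors also add up to $\lesssim\varepsilon$.

*Proof of (ii).* Let $a=|t|$, and let $N$ be the smallest $n$-th power of an integer with $K:=N^a\ge2r$. We divide a fixed cube $Q\subset\Omega$ into $N$ congruent subcubes. Let $\phi_1,\dots,\phi_N$ be scaled translates of one smooth bump function, supported in these subcubes and equal to one at their centers. With the sibling $t'$ of $t$ and $\phi_{\boldsymbol\mu}=\phi_{\mu_1}\otimes\dots\otimes\phi_{\mu_a}$, we set
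$$f(\boldsymbol x)=\sum_{\boldsymbol\mu\in\{1,\dots,N\}^a}\phi_{\boldsymbol\mu}(\boldsymbol x_t)\,\phi_{\boldsymbol\mu}(\boldsymbol x_{t'})\prod_{i\notin t\cup t'}\phi_1(x_i).$$
The $K$ summands have disjoint supports. This gives $\|f\|_{H^l}\lesssim N^{l/n-d/2}K^{1/2}$ for integers $l\ge0$, and $\|f\|_{H^p}\lesssim N^\sigma K^{1/2}$ by interpolation.

Let $\boldsymbol x_t$ and $\boldsymbol x_{t'}$ run through the centers, while the other variables stay at the center of the first subcube. The values of $f$ form the $K\times K$ identity matrix. Those of $g$ form a matrix of rank at most $K/2$. The two matrices have Frobenius distance at least $\sqrt{K/2}$, so that $\|f-g\|_{L^\infty}\ge(2K)^{-1/2}$. The relative error is thus $\gtrsim N^{-\sigma}K^{-1}\sim r^{-(\sigma+a)/a}$. $\square$

On the first level, where $|t|=d/2$, the rank is $\varepsilon^{-nd/(2p)}$, just as in $L^2$. On all other levels, it is larger than the $L^2$-rank $\varepsilon^{-n|t|/p}$. The storage for the core tensors is dominated by the first level and is of order
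$$\varepsilon^{-\frac{nd}{2p}-\frac{2nd}{4p-nd}}.$$

### 5.2. Ranks in the anisotropic case

We now assume $p>n/2$, that is, $s>1/2$. Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\mathbb T^n)$, ordered by the maximum norm of the frequency. Then $V_j$ is spanned by the first $K_j\sim2^{jn}$ basis functions. Moreover, $\{\nu^{-s}e_\nu\}$ is an orthonormal basis of $H^p(\mathbb T^n)$ with respect to an equivalent norm.

We call a representation (3.1) *regular of level $j$* if $H_i=\mathbb R^{M_i}$, $\|F\|\lesssim1$, and each component $u_{i,\nu}$ of $u_i$ is a multiple of one of $e_1,\dots,e_{K_j}$ with $\|u_{i,\nu}\|_{L^\infty}\lesssim\nu^{-s}$. Note that $\|u_i(x_i)\|\lesssim1$ in this case.

The following lemma serves to reduce the storage in the leaves. It uses random sampling of frequencies, a classical device in sparse trigonometric approximation, compare [7].

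**Lemma 5.2.** *Let $f$ have a regular representation of level $j\ge1$, and let $M\ge j$ be an integer. Then there is a function $\tilde f$ with $\|f-\tilde f\|_{L^\infty}\lesssim\sqrt j\,M^{-s}$ which has a regular representation of level $j$ with $M_i\lesssim M$ for all $i$.*

*Proof.* It suffices to treat the first variable and to repeat the argument $d$ times. Let $F_\nu$ be the slice of $F$ with first index $\nu$. We set
$$b_\nu:=\|F_\nu\|,\qquad\pi_\nu:=\min\big\{1,\;Mb_\nu^2+(M/\nu)^{2s}\big\}.$$
Then $\pi_\nu=1$ for $\nu\le M$ and $\sum_\nu\pi_\nu\lesssim M$. Let $\xi_\nu$ be independent Bernoulli variables with means $\pi_\nu$. We multiply both $u_{1,\nu}$ and $F_\nu$ by $\xi_\nu\pi_\nu^{-1/2}$. This changes $f(\boldsymbol x)$ by
$$\sum_\nu(\xi_\nu/\pi_\nu-1)\,c_\nu(\boldsymbol x),\qquad c_\nu(\boldsymbol x):=u_{1,\nu}(x_1)\,\big\langle F_\nu,u_2(x_2)\otimes\dots\otimes u_d(x_d)\big\rangle,$$
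where $|c_\nu(\boldsymbol x)|\lesssim\nu^{-s}b_\nu$.

Only indices with $\pi_\nu<1$ contribute. They satisfy $\pi_\nu\ge(M/\nu)^{2s}$ and $\pi_\nu\ge2M^{1/2}b_\nu(M/\nu)^s$. Hence, the sum has variance $v\lesssim M^{-2s}$, and its terms are bounded by some $b\lesssim M^{-s-1/2}$. By Bernstein's inequality [4, Section 2.8], its modulus exceeds $\sqrt{2v\lambda}+b\lambda$ with probability at most $2e^{-\lambda}$.

We choose $\lambda=\log(8N_j^d)\sim j$ and recall that $j\le M$. With probability at least $3/4$, the change is then $\lesssim\sqrt jM^{-s}$ on all of $\Gamma_j^d$. By (2.1) and (2.2), the same bound holds on the whole torus.

The expected number of retained indices is $\lesssim M$, and the expected squared norm of the new tensor is $\|F\|^2$. By Markov's inequality, there is a realization for which, in addition, $\lesssim M$ indices are retained and the new tensor has norm $\lesssim1$. The components with $\nu\le M$ are unchanged. The other retained components are bounded by a multiple of $\nu^{-s}\pi_\nu^{-1/2}\le M^{-s}$. After numbering the retained indices consecutively, the representation is thus regular again. $\square$

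Let $\varrho_a(k)$ be the $k$-th smallest of the products $\nu_1\cdots\nu_a$ with $\boldsymbol\nu\in\mathbb N^a$, counted with multiplicity. The number of products not exceeding $T\ge1$ is of order $T(\log eT)^{a-1}$, see [7]. This implies
$$\varrho_a(k)\sim k\,(\log ek)^{-(a-1)}.\tag{5.2}$$

**Theorem 5.3.** *Let $p>n/2$, $2\le q\le\infty$ and $r\ge2$. Set $\omega=0$ if $q<\infty$ and $\omega=1/2$ if $q=\infty$. For every $f\in H^p_{\rm mix}(\Omega^d)$, there is a function $g$ with $\operatorname{rank}_tg\le r$ for all $t\in\mathcal T$ and*
$$\|f-g\|_{L^q(\Omega^d)}\lesssim r^{-2p/n}(\log r)^{(d-2)p/n+\omega}\,\|f\|_{H^p_{\rm mix}(\Omega^d)}.$$
*Its leaf functions are trigonometric polynomials with $\lesssim r^2$ terms, and $g$ is described by $\lesssim r^3$ numbers in total.*

*Proof.* We may assume that $f$ is periodic with norm one. We may also assume that $R:=\lfloor r/4\rfloor$ is large, since otherwise $g=0$ will do.

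The function $f$ has the form (3.1) with $H_i=\ell^2$, $u_i=(\nu^{-s}e_\nu)_{\nu\ge1}$ and $\|F\|\lesssim1$. Keeping the first $K_j$ components of each $u_i$ gives a regular representation of level $j$ and causes a uniform error $\lesssim K_j^{1/2-s}$. We choose $j\sim\log R$ such that $K_j^{1/2-s}\le R^{-2s}$. Lemma 5.2 with $M=R^2$ then provides a regular $\tilde f$ with $M_i\lesssim R^2$ and
$$\|f-\tilde f\|_{L^\infty}\lesssim R^{-2s}\sqrt{\log R}.$$
This is within the asserted bound because $s(d-2)>1/2$.

We apply the construction of Section 3 to $\tilde f$ with $R_t=R$. For $|t|=a$, let $U_t$ be spanned by those unit tensors of $H_t$ whose multi-indices are among the first $R$ in the ordering which defines $\varrho_a$. We define $\overline U_t$ in the same way. Regularity and (5.2) yield
$$\operatorname{dist}\big(u_t(\boldsymbol x),U_t\big)^2\lesssim\sum_{k>R}\varrho_a(k)^{-2s}\lesssim R^{1-2s}(\log R)^{2s(a-1)}.$$
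The same holds for $\bar t$ with $d-a$ in place of $a$. Therefore, uniformly in $\boldsymbol x$ and $t$,
$$\frac{\delta_t(\boldsymbol x)}{R}\lesssim R^{-2s}(\log R)^{s(d-2)}.$$

If $q<\infty$, we use Theorem 4.2 with a fixed even exponent $q'\ge q$. Integrating over $\boldsymbol x$ and applying Fubini's theorem shows that some realization $g$ of $\tilde f^{SHT}$ satisfies the claimed bound in $L^{q'}$, hence in $L^q$.

If $q=\infty$, we use Corollary 4.3 with $\Gamma=\Gamma_j^d$ and an even exponent of order $\log R$. Since $\tilde f-g\in V_j^{\otimes d}$, the bound extends from $\Gamma$ to the torus by (2.1) and (2.2). In both cases, (4.1) holds for large $R$.

The ranks are at most $4R\le r$ by (3.5). The core tensors and the root matrix have at most $(d-2)r^3+r^2$ entries. Each leaf requires a matrix of size $4R\times M_i$ and a list of $M_i\lesssim r^2$ frequencies. $\square$

The matching lower bound already holds in $L^2$ and for a single vertex. It follows from the usual diagonal construction.

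**Proposition 5.4.** *Let $2\le q\le\infty$, $t\in\mathcal T$ and $r\ge2$. There is $0\ne f\in H^p_{\rm mix}(\Omega^d)$ such that all $g$ with $\operatorname{rank}_tg\le r$ satisfy*
$$\|f-g\|_{L^q(\Omega^d)}\gtrsim r^{-2p/n}(\log r)^{(d-2)p/n}\,\|f\|_{H^p_{\rm mix}(\Omega^d)}.$$

*Proof.* Let $\tilde e_\nu$ be the trigonometric orthonormal basis of $L^2(Q)$ for a cube $Q\subset\Omega$, ordered as above and continued periodically. Then $\|\sum y_\nu\tilde e_\nu\|_{H^p(\Omega)}^2\lesssim\sum\nu^{2s}y_\nu^2$, and this estimate carries over to tensor products.

Let $a=|t|$, and let $\boldsymbol\mu(k)\in\mathbb N^a$ and $\bar{\boldsymbol\mu}(k)\in\mathbb N^{d-a}$ be the $k$-th multi-indices in the orderings by products. We set
$$f(\boldsymbol x)=\sum_{k=1}^{2r}\tilde e_{\boldsymbol\mu(k)}(\boldsymbol x_t)\,\tilde e_{\bar{\boldsymbol\mu}(k)}(\boldsymbol x_{\bar t}).$$
By (5.2),
$$\|f\|_{H^p_{\rm mix}}\lesssim\sqrt r\,\big(\varrho_a(2r)\varrho_{d-a}(2r)\big)^s\sim\sqrt r\,r^{2s}(\log r)^{-s(d-2)}.$$
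On $Q^d$, the function $f$ has $2r$ singular values equal to one. Hence, $\|f-g\|_{L^q(\Omega^d)}\gtrsim\|f-g\|_{L^2(Q^d)}\ge\sqrt r$. $\square$

Solving for $r$ gives the anisotropic ranks stated in the introduction. In particular, uniform accuracy $\varepsilon$ is achieved with total storage
$$\lesssim\varepsilon^{-\frac{3n}{2p}}\,|\log\varepsilon|^{\frac{3(d-2)}2+\frac{3n}{4p}}.$$

**Remark 5.5.** Theorem 5.3 fails for $q=\infty$ if $g$ is the truncated decomposition of [8]. Take the bump functions from the proof of Theorem 5.1(ii) with $2r\le N\lesssim r$, and let
$$f(\boldsymbol x)=\sum_{\mu=1}^Nc_\mu\phi_\mu(x_1)\phi_\mu(x_2),\qquad2\ge c_1>\dots>c_N\ge1.$$
Since $\|\sum y_\mu\phi_\mu\|_{H^p(\Omega)}\lesssim N^{s-1/2}\|y\|$, we have $\|f\|_{H^p_{\rm mix}}\lesssim r^{2s-1/2}$. The function has rank one in all vertices except the first two leaves. There, truncation to rank $r$ deletes the terms with $\mu>r$, so the uniform error is at least one. The relative error is thus $\gtrsim r^{1/2-2s}$, which exceeds our bound by essentially a factor $\sqrt r$.

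### 5.3. Dependence on the dimension

The constants and the powers of the logarithm in Theorem 5.3 depend on $d$. At the price of a lower rate, Theorem 4.2 also gives bounds which are polynomial in $d$. Let $\kappa$ be the norm of the embedding $H^p(\Omega)\hookrightarrow L^\infty(\Omega)$. Then $\kappa^d$ is the worst-case uniform error of the zero approximation on the unit ball of $H^p_{\rm mix}(\Omega^d)$.

**Theorem 5.6.** *Let $p>n/2$. There is a constant $C$, depending only on $\Omega$ and $p$, with the following property. For $0<\varepsilon<1$ and $f\in H^p_{\rm mix}(\Omega^d)$, there is a function $g$ with*
$$\|f-g\|_{L^\infty(\Omega^d)}\le\varepsilon\,\kappa^d\,\|f\|_{H^p_{\rm mix}(\Omega^d)}$$
*and*
$$\operatorname{rank}_tg\le C\Big(d^2\log\frac d\varepsilon+\frac{d^{3/2}}\varepsilon\sqrt{\log\frac d\varepsilon}\Big)\qquad\text{for all }t\in\mathcal T.$$
*Its leaf functions are piecewise constant on at most $(d/\varepsilon)^C$ cells.*

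*Proof.* Let $f$ have norm one, and let $k_x\in H^p(\Omega)$ represent the evaluation at $x$. Then $\|k_x\|\le\kappa$ and $f(\boldsymbol x)=\langle f,k_{x_1}\otimes\dots\otimes k_{x_d}\rangle$. As $H^p(\Omega)$ embeds into a Hölder space, the map $x\mapsto k_x$ is Hölder continuous.

We can therefore partition $\Omega$ into $N\le(d/\varepsilon)^C$ cells such that $\|k_x-k_{\hat x}\|\le\varepsilon\kappa/(2d)$, where $\hat x$ is a fixed point in the cell of $x$. Replacing every $x_i$ by $\hat x_i$ changes $f$ by at most $\varepsilon\kappa^d/2$.

The resulting function has the form (3.1). Here, $u_i(x)=k_{\hat x}$, the space $H_i$ is the span of these $N$ vectors, and $F$ is the orthogonal projection of $f$ onto $H_1\otimes\dots\otimes H_d$. We apply Corollary 4.3 on the $N^d$ grid points with $U_t=\overline U_t=\{0\}$, so that $\delta_t\le\kappa^d$. We take the smallest even $q\ge\max\{2,d\log N\}$ and
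$$R_t=\big\lceil\max\{2dq,\;328\,d\sqrt q/\varepsilon\}\big\rceil.$$
Then (4.1) holds, and the additional error is at most $\varepsilon\kappa^d/2$. $\square$

For periodic spaces and the same normalization of the error, Kunsch [15] showed that a polynomial number of random linear functionals suffices for uniform approximation. His approximants are combinations of $d$-variate Gaussian fields. Theorem 5.6 shows that the approximant itself can be stored with polynomially many numbers.

## 6. Conclusion

We have established a pointwise error estimate for a hierarchical tensor decomposition in which the discarded part in each vertex is sketched instead of being truncated. For $H^p_{\rm mix}(\Omega^d)$ with $p>n/2$, the ranks and the storage known from the $L^2$-theory turn out to be essentially sufficient in the uniform norm. For $H^p(\Omega^d)$ with $p>nd/2$, the ranks below the first level must grow, and we have determined their exact order.

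Some questions remain open. We do not know whether the factor $\sqrt{\log r}$ which separates Theorem 5.3 from Proposition 5.4 for $q=\infty$ is necessary. We have also not determined the isotropic ranks in $L^q$ for $2<q<\infty$. Finally, our results concern ranks and storage. The construction uses the full coefficient tensor of $f$, and we make no claim about the cost of computing the approximation from point values.

## Appendix A. Entrywise approximation in the Tucker format

The following lemma replaces the logarithm in Corollary 4.4 by a small power of the compression ratio, provided that only the leaves are compressed. For $k=2$, it is a consequence of estimates of Kashin's type [14]. The iteration in the second step of the proof follows the idea of [16].

**Lemma A.1.** *Let $k\ge2$ and $1\le R\le D$ be integers, $0<\eta\le1$, and $A\in(\mathbb R^D)^{\otimes k}$. There are subspaces $E_i\subset\mathbb R^D$ of dimension at most $R$ and $B\in E_1\otimes\dots\otimes E_k$ such that*
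$$\|A-B\|_\infty\lesssim\Big(\frac DR\Big)^\eta\frac{\|A\|_2}R,\qquad\|B\|_2\lesssim\Big(\frac DR\Big)^{k/2}\|A\|_2.$$
*The constants depend only on $k$ and $\eta$.*

*Proof.* Let $\|A\|_2\le1$ and $\theta:=2^{-k-1}$.

*Step 1.* We claim that, for every integer $1\le\rho\le D$, there is a splitting $A=B+E+A'$ in which $B$ has rank at most $2\rho$ in each mode and
$$\|B\|_2\lesssim(D/\rho)^{k/2},\qquad\|E\|_\infty\lesssim(D/\rho)^\eta\rho^{-1},\qquad\|A'\|_2\le\theta.\tag{A.1}$$

Let $P_i$ project onto the first $\rho$ left singular vectors of the $i$-th matricization of $A$. Let $G_1,\dots,G_k$ be independent Gaussian matrices with $\rho$ rows, and put
$$Z_i:=(G_i^\top G_i-I)(I-P_i),\qquad B:=\big((I+Z_1)\otimes\dots\otimes(I+Z_k)\big)A.$$
The matrix $I+Z_i=P_i+G_i^\top G_i(I-P_i)$ has rank at most $2\rho$. Moreover,
$$\Delta:=B-A=\sum_{\emptyset\ne J\subset\{1,\dots,k\}}Z_JA,$$
where $Z_J$ applies $Z_i$ in all modes $i\in J$. Let $A_J$ arise from $A$ by applying $I-P_i$ in these modes. Using the variance bound of Lemma 2.1(i) successively for $i\in J$, we find for every multi-index $\boldsymbol\nu$ that
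$$\mathbb E|(Z_JA)(\boldsymbol\nu)|^2\le\Big(\frac2\rho\Big)^{|J|}\sum_{\boldsymbol\mu:\ \mu_i=\nu_i\text{ for }i\notin J}|A_J(\boldsymbol\mu)|^2.\tag{A.2}$$

The sum on the right is at most one. If $|J|=1$, it is the squared length of a column of a matrix whose operator norm is at most $\rho^{-1/2}$, so it is even bounded by $1/\rho$. Summing (A.2) over $\boldsymbol\nu$ gives at most $(2D/\rho)^{|J|}$. Altogether,
$$\max_{\boldsymbol\nu}\mathbb E|\Delta(\boldsymbol\nu)|^2\lesssim\rho^{-2},\qquad\mathbb E\|\Delta\|_2^2\lesssim(D/\rho)^k.$$

Each $\Delta(\boldsymbol\nu)$ is a polynomial of degree at most $2k$ in Gaussian variables. For such a polynomial $X$ and $q\ge2$, hypercontractivity gives $\|X\|_{L^q(\mathbb P)}\le(q-1)^k\|X\|_{L^2(\mathbb P)}$, see [13, Chapter 5]. With $q:=2+k/\eta$, we conclude
$$\mathbb E\sum_{\boldsymbol\nu}|\Delta(\boldsymbol\nu)|^q\lesssim\rho^{2-q}(D/\rho)^k.$$
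By Markov's inequality, we can fix a realization for which both this sum and $\|\Delta\|_2^2$ are at most three times their expectations. This gives the bound on $\|B\|_2$.

Set $\lambda:=C(D/\rho)^\eta\rho^{-1}$. Let $E$ consist of the entries of $-\Delta$ of modulus at most $\lambda$, and let $A'$ consist of the remaining ones. Then
$$\|A'\|_2^2\le\lambda^{2-q}\sum_{\boldsymbol\nu}|\Delta(\boldsymbol\nu)|^q\lesssim C^{2-q}.$$
A sufficiently large $C$ yields (A.1).

*Step 2.* Let $\rho_l:=\lfloor2^{-l-2}R\rfloor$, and let $l^*\ge0$ be the first index with $\rho_{l^*}=0$. Then $\rho_l\ge2^{-l-3}R$ for $l<l^*$, and $2^{-l^*}<4/R$. Starting from $A_0=A$, we apply Step 1 with $\rho=\rho_l$ to $\theta^{-l}A_l$. This gives splittings $A_l=B_l+E^{(l)}+A_{l+1}$ with $\|A_{l+1}\|_2\le\theta^{l+1}$ for $l<l^*$.

The tensor $B:=\sum_{l<l^*}B_l$ has rank at most $\sum_l2\rho_l\le R$ in each mode. Since $4\theta\le1/2$ and $2^{k/2}\theta\le1/4$, we obtain
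$$\|A-B\|_\infty\lesssim\sum_{l<l^*}(4\theta)^l\Big(\frac DR\Big)^\eta\frac1R+\theta^{l^*}\lesssim\Big(\frac DR\Big)^\eta\frac1R$$
and
$$\|B\|_2\lesssim\sum_{l<l^*}(2^{k/2}\theta)^l\Big(\frac DR\Big)^{k/2}\lesssim\Big(\frac DR\Big)^{k/2}.\qquad\square$$
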